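# Parallel Variable Distribution without a Constraint Qualification: Two Processors versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP-type parallel variable distribution (PVD) method of Han, Feng, He, and Guo gives each processor its own slack variable, so its subproblems are solvable even when no constraint qualification holds. We ask what the method finds in that case. We consider bounded runs from a strictly feasible point, with analytic or semialgebraic constraints, bounded and uniformly positive definite matrices, and a margin test in the line search. The test is automatic when the matrices dominate the curvature of the constraints. With one processor, every cluster point satisfies the complementary approximate KKT (CAKKT) condition. With two, some cluster point does. With three, there is a polynomial problem on which, from an open set of starting points, every cluster point has a feasible descent direction. For any $p\ge2$ processors, some cluster point is stationary for two blocks at once, and the number two cannot be increased. Exchanging one more scalar per processor makes every cluster point a CAKKT point for all $p$.

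## 1. Introduction

The problem studied here is

$$\min f(x_1,\dots,x_p)\quad\text{s.t.}\quad c_i(x_l)\le0,\quad i\in I_l,\ l=1,\dots,p. \tag{1}$$

The block $x_l\in R^{n_l}$ belongs to processor $l$, and the index sets $I_l$ are finite, nonempty, and disjoint. Only the objective couples the blocks. Write $g_l=\nabla_{x_l}f$, and define the residual of block $l$ by

$$E_l(x)=\inf_{\rho\ge0}\Big\{\Big\|g_l(x)+\sum_{i\in I_l}\rho_i\nabla c_i(x_l)\Big\|+\sum_{i\in I_l}\rho_i|c_i(x_l)|\Big\}. \tag{2}$$

A feasible point $\bar x$ is *stationary for block $l$* if $E_l(x^j)\to0$ for some sequence $x^j\to\bar x$. These points form a closed set $Z_l$.

Since $\nabla f$ is continuous and the constraints are separable, sequences for different blocks can be assembled into one. Hence $Z_1\cap\dots\cap Z_p$ is the set of CAKKT points of Andreani, Martínez, and Svaiter [1]. It contains every local minimizer, and its points are KKT points under weak constraint qualifications. The Fritz John condition is much weaker: it holds at any feasible point where an active constraint has zero gradient, whatever the objective.

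PVD goes back to Ferris and Mangasarian [2]. In 2002, Sagastizábal and Solodov [3] treated (1) by solving one quadratic program per block. In 2013, Han et al. [4] made these programs always consistent by adding a slack variable to each, and adopted the nonmonotone line search of [5]. Their analysis assumes linear independence of the active constraint gradients.

For $p=1$, the subproblem of [4] is of the type introduced by Topkis and Veinott [6] and Pironneau and Polak [7]. Without a constraint qualification, the published guarantees for such directions that we know of concern Fritz John points. This includes the recent work of Li and Milz [8]. The convergence theorems of Bolte and Pauwels [9] for semialgebraic SQP methods use qualifications of Mangasarian–Fromovitz type. CAKKT limits have been obtained for augmented Lagrangian, barrier, and inexact restoration methods [1, 10, 11]. The idea of using a Łojasiewicz inequality for this purpose comes from [1].

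Our question is whether distributing the slack variable affects the stationarity of the cluster points. Under the assumptions of Section 3, and for strictly feasible starts, the answer is as follows.

| Processors | Guarantee (Theorem 5) | Sharpness (Theorems 7 and 8) |
|---|---|---|
| $p=1$ | Every cluster point is CAKKT | |
| $p=2$ | Some cluster point is CAKKT | Other cluster points need not be |
| $p\ge3$ | Some cluster point is stationary for two blocks | Possibly none is stationary for three |

A threshold between two and three blocks is familiar for the Gauss–Seidel method, from Powell [12] and Grippo and Sciandrone [13]. That failure is removed by a proximal term [13]. The present one occurs despite strongly convex block models and sufficient decrease. Its cause is that the multiplier of the objective row acts as a private clock for each processor, and the clocks can run at very different speeds. Equalizing them removes the failure (Theorem 6).

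Section 2 states the algorithms, and Section 3 proves the convergence results. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. The SQP-Type PVD Method and a Synchronized Variant

Given a strictly feasible $x$ and a symmetric positive definite $H_l$, processor $l$ solves the subproblem of [4]:

$$QP_l:\quad\min_{d_l,z_l}\ z_l+\tfrac12d_l^TH_ld_l\quad\text{s.t.}\quad g_l^Td_l\le z_l,\quad c_i+\nabla c_i^Td_l\le z_l,\ \ i\in I_l. \tag{3}$$

The solution is unique. It is characterized by feasibility and the existence of complementary multipliers $v_l\ge0$ and $u_i\ge0$ with

$$H_ld_l+v_lg_l+\sum_{i\in I_l}u_i\nabla c_i=0,\qquad v_l+\sum_{i\in I_l}u_i=1. \tag{4}$$

Any such multipliers may be used. Put

$$r_l=r_l(x_l)=\min_{i\in I_l}\{-c_i(x_l)\},\qquad q_l=d_l^TH_ld_l,\qquad s_l=\sum_{i\in I_l}u_i|c_i(x_l)|. \tag{5}$$

We call $r_l$ the *margin* of block $l$. Multiplying (4) by $d_l$ and using complementarity gives the first of the relations

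$$g_l^Td_l\le z_l=-(s_l+q_l),\qquad s_l\ge(1-v_l)r_l. \tag{6}$$

The second follows from (4) and (5).

*Algorithm 1.*

*Step 0.* Choose a strictly feasible $x^0$, $\mu\in(0,1/2)$, $\gamma\in(0,1)$, and an integer $M\ge0$. Set $k=0$.

*Step 1 (parallelization).* Each processor chooses $H_l^k$ and solves (3) at $x^k$.

*Step 2 (synchronization).* Set $\omega_l^k=1$ for all $l$, and $R_k=\max_{0\le j\le\min\{k,M\}}f(x^{k-j})$.

*Step 3.* Let $\lambda_k$ be the first of $1,\gamma,\gamma^2,\dots$ for which $t_l^k=\lambda_k\omega_l^k$ and $x_l^{k+1}=x_l^k+t_l^kd_l^k$ satisfy

$$f(x^{k+1})\le R_k-\mu\sum_lt_l^kq_l^k, \tag{7}$$

$$r_l(x_l^{k+1})\ge(1-t_l^k)r_l^k+t_l^k\big(s_l^k+\tfrac12q_l^k\big),\qquad l=1,\dots,p. \tag{8}$$

Increase $k$ and return to Step 1.

*Algorithm 2.* Proceed as in Algorithm 1, but in Step 2 compute $v_{\min}^k=\min_lv_l^k$ and set

$$\omega_l^k=1\ \text{ if }v_l^k=v_{\min}^k,\qquad\omega_l^k=v_{\min}^k/v_l^k\ \text{ otherwise}. \tag{9}$$

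In Algorithm 2, the product $t_l^kv_l^k$ is the same for all $l$. We omit stopping rules, so both algorithms generate infinite sequences.

*Remark 1.* If the gradients $\nabla c_i$ are $L$-Lipschitz along the step, then (3) and (6) give, for $t\in[0,1]$,

$$c_i(x_l+td_l)\le-(1-t)r_l-t(s_l+q_l)+\tfrac12Lt^2\|d_l\|^2. \tag{10}$$

So the margin test (8) holds for every trial step if $H_l\succeq LI$. It also does if the constraints are concave along the step, because the last term of (10) can then be dropped. In either case, Algorithm 1 is exactly Algorithm A of [4] started at a strictly feasible point: the descent test of that algorithm always passes, and its restoration phase is never called. Both examples in Section 4 are of this kind.

## 3. The Convergence Properties

*Assumptions*

(A1) The sequence $\{x^k\}$ is bounded.

(A2) The functions $f$ and $c_i$ are of class $C^2$.

(A3) For each $l$, the functions $c_i$, $i\in I_l$, are all real analytic or all semialgebraic.

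(A4) There are constants $0<a\le b$ with $aI\preceq H_l^k\preceq bI$ for all $k$ and $l$.

These are the first four assumptions of [4], with (A3) replacing linear independence. Note that (A3) places no condition on $f$.

We use (A3) only through the Łojasiewicz gradient inequality [14, 15], in the following form. If $\Phi:R^N\to R$ is real analytic, or $C^1$ and semialgebraic, and $S$ is compact, then there are $\theta\in[1/2,1)$, $\varepsilon_0\in(0,1]$, and $C$ such that

$$|\Phi|^\theta\le C\|\nabla\Phi\|\quad\text{at all points of }S\text{ where }|\Phi|\le\varepsilon_0. \tag{11}$$

The three lemmas below hold for both algorithms under (A1)–(A4). The letter $C$ denotes positive constants independent of $k$. By (4), the quantities $d_l^k,q_l^k,s_l^k,r_l^k$ are bounded.

**Lemma 2.** *Step 3 terminates, all iterates are strictly feasible, $\lambda_k\ge\bar\lambda$ for some $\bar\lambda>0$, and*

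$$\sum_k\sum_lt_l^k(s_l^k+q_l^k)<\infty. \tag{12}$$

*Proof.* Write $f_k=f(x^k)$ and $Q_k=\sum_lt_l^kq_l^k$. Let $L>0$ be a Lipschitz constant of all the gradients on a ball containing the iterates and trial points. By (6), every trial step satisfies

$$f_{k+1}\le f_k-\sum_lt_l^k(s_l^k+q_l^k)+\frac{L\lambda_k}{2a}Q_k. \tag{13}$$

By (10) and (13), any trial value at most $a/L$ is accepted. So we may take $\bar\lambda=\min\{1,\gamma a/L\}$. A block that moves has $t_l^kq_l^k>0$, so (8) preserves strict feasibility.

By (7), $R_k$ is nonincreasing. We use a quantitative form of the backward induction in [5]. Fix $k$ and put $D_j=R_k-f_j\ge0$ for $j>k$. For $j\ge k$, (7) gives $\mu Q_j\le D_{j+1}$. For $j>k$, (13) then gives

$$D_j\le D_{j+1}+CQ_j\le(1+C/\mu)D_{j+1}.$$

The maximum defining $R_{k+M+1}$ is attained at an index in $[k+1,k+M+1]$. Therefore

$$\mu Q_k\le D_{k+1}\le(1+C/\mu)^M(R_k-R_{k+M+1}).$$

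Since $R_k$ is bounded below, $\sum Q_k<\infty$. Summing (13) now proves (12). □

For a fixed block $l$, we often drop the indices $l$ and $k$ and write

$$\pi=\tfrac12q+\sum_{i\in I_l}u_i(|c_i|-r),\qquad\eta=s+\tfrac12q=(1-v)r+\pi.$$

Thus $q/2\le\pi\le\eta$. Also $v+s>0$, by (6) and strict feasibility.

In the rest of this section, $J$ is a finite interval of iteration indices. The symbol $o(1)$ denotes a bound that tends to zero as $\min J\to\infty$, *uniformly in the length of $J$*.

**Lemma 3.** *For each block there is $\kappa\in(0,1/2]$ such that*

$$\sum_{k\in J}\frac{t\pi}{\sqrt\pi+v+s}\le C\sum_{k\in J}tv\,r^\kappa+o(1). \tag{14}$$

*Proof.* Apply (11) to $\Phi(x_l,\alpha)=\sum_{i\in I_l}\alpha_i^2c_i(x_l)$, on a compact set containing all $(x_l^k,\alpha)$ with $\|\alpha\|\le1$. Put $\kappa=1-\theta$. We first show that

$$\eta^\theta\le C(\sqrt\pi+v+s). \tag{15}$$

If $v\ge1/2$ or $s\ge\varepsilon_0$, this holds because $\eta$ is bounded. Otherwise $r\le2s$. At $\alpha_i=\sqrt{u_i}$ we then have $\Phi=-s$ and

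$$\|\nabla_{x_l}\Phi\|=\|Hd+vg\|\le C(\sqrt\pi+v),$$

$$\|\nabla_\alpha\Phi\|^2=4\sum_iu_ic_i^2\le8r^2+8\sum_iu_i(|c_i|-r)^2\le C(s^2+\pi).$$

Hence $s^\theta\le C(\sqrt\pi+v+s)$. Since $\eta\le s+\pi$ and $\pi^\theta\le C\sqrt\pi$, (15) follows.

Next define $\hat r_0=r^0$ and $\hat r_{k+1}=(1-t)\hat r_k+t\eta$. By (8), $0\le\hat r_k\le r^k$. The positive increments of $\hat r_k$ are summable by (12), so $\hat r_k$ converges.

Concavity of the $\kappa$th power and the inequality $(1-v)^\kappa\ge1-v$ give

$$\hat r_{k+1}^\kappa-\hat r_k^\kappa\ge t(\eta^\kappa-r^\kappa)\ge t\big(\eta^\kappa-(\eta-\pi)^\kappa\big)-tvr^\kappa\ge\kappa t\pi\eta^{-\theta}-tvr^\kappa.$$

Here $\pi\eta^{-\theta}$ is read as zero when $\eta=0$. Sum over $J$. The left side telescopes to $o(1)$, and (15) yields (14). □

Define the *clock* of block $l$ by

$$T_l(J)=\sum_{k\in J}t_l^kv_l^k.$$

The next lemma says that a block can travel only while its clock runs, that the clock runs only while the block is nearly stationary, and that every clock runs forever.

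**Lemma 4.** *The following hold for each block $l$.*

(B1) $\sum_{k\in J}\|x_l^{k+1}-x_l^k\|\le CT_l(J)+o(1)$.

(B2) *For fixed $\varepsilon>0$, $T_l(J)=o(1)$ over the intervals $J$ on which $E_l(x^k)\ge\varepsilon$.*

(B3) $\sum_kt_l^kv_l^k=\infty$.

*Proof.* (B1) We have $\|d\|\le C\sqrt\pi$ and

$$\sqrt\pi\le\frac{\pi}{\sqrt\pi+v+s}+v+s.$$

Multiply by $t$, sum over $J$, and use (12) and (14).

(B2) If $v>0$, take $\rho=u/v$ in (2). By (4), $\varepsilon v\le\|Hd\|+s$. Thus $v\le C(\sqrt\pi+s)$, which also holds for $v=0$. Using this bound twice,

$$v\le\frac{C\pi}{\sqrt\pi+s}+Cs\le\frac{C\pi}{\sqrt\pi+v+s}+Cs.$$

By (12) and (14), there is a constant $C_1$ with

$$T_l(J)\le C_1\sum_{k\in J}tvr^\kappa+o(1).$$

The terms with $C_1r^\kappa\le1/2$ contribute at most $T_l(J)/2$. In the other terms, $r$ is bounded away from zero, so

$$1\le v+s/r\le C(\sqrt\pi+s).$$

Then $s+q$ is bounded away from zero, and $tvr^\kappa\le Ct(s+q)$. By (12), these terms contribute $o(1)$. This proves (B2).

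(B3) Suppose the sum is finite. Then some block has both a finite clock and $t\ge\bar\lambda$ infinitely often. In Algorithm 1, block $l$ itself does. In Algorithm 2, all clocks agree, and some block has weight one infinitely often.

For that block, (6) and (8) give $r^{k+1}\ge(1-tv)r^k$. All $r^k$ are positive and $\sum tv<\infty$, so $\inf_kr^k>0$. Along the indices with $t\ge\bar\lambda$ we have $v\to0$, so $s\ge(1-v)r$ is eventually bounded away from zero there. This contradicts (12). □

**Theorem 5.** *Let Algorithm 1 start at a strictly feasible point, let (A1)–(A4) hold, and let $\Omega$ be the set of cluster points. Then:*

(i) *$\Omega$ meets every $Z_l$, and $\Omega\subset Z_1\cup\dots\cup Z_p$.*

(ii) *The graph on $\{1,\dots,p\}$ that joins $l\ne j$ when $\Omega\cap Z_l\cap Z_j\ne\emptyset$ is connected.*

*In particular, every cluster point is CAKKT if $p=1$, and some cluster point is CAKKT if $p=2$. For every $p\ge2$, some cluster point is stationary for two blocks. If the whole sequence converges, its limit is CAKKT for any $p$.*

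*Proof.* The set $\Omega$ is compact and feasible. Each point of $\Omega\setminus Z_l$ has a neighborhood on which $E_l$ is bounded away from zero.

Suppose $\Omega\cap Z_l=\emptyset$. By compactness, there is $\varepsilon>0$ with $E_l(x^k)\ge\varepsilon$ for all large $k$. By (B2) and the Cauchy criterion, the clock of block $l$ is finite, contrary to (B3).

Next suppose that $\bar x\in\Omega$ lies in no $Z_l$. Choose a ball $B$ of radius $2\delta$ about $\bar x$ on which all $E_l\ge\varepsilon>0$. Over any interval of iterations spent in $B$, every clock advances by $o(1)$, by (B2). So the iterates travel a distance $o(1)$, by (B1). A sufficiently late iterate within $\delta$ of $\bar x$ is therefore followed only by iterates in $B$. Then (B2) again contradicts (B3). This proves (i).

By (12), $\|x^{k+1}-x^k\|\to0$. A bounded sequence with this property has a connected cluster set [16]. If the graph in (ii) were disconnected, then by (i) the sets $\Omega\cap Z_l$ could be grouped into two disjoint nonempty closed sets covering $\Omega$. This is impossible. □

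**Theorem 6.** *Let Algorithm 2 start at a strictly feasible point, and let (A1)–(A4) hold. Then, for any $p$, every cluster point is a CAKKT point of (1).*

*Proof.* Suppose a cluster point $\bar x$ lies outside some $Z_l$. Choose a ball about $\bar x$ on which $E_l\ge\varepsilon>0$. Over any interval of iterations spent in this ball, $T_l(J)=o(1)$ by (B2). By (9), all clocks equal $T_l$, so (B1) shows that every block travels a distance $o(1)$. As in the preceding proof, the iterates eventually remain in the ball, and (B2) contradicts (B3). □

## 4. Counterexamples

### 4.1. Three Processors with Scalar Matrices

Let processors 1 and 2 hold $x_l=(w_l,y_l)\in R^2$, and let processor 3 hold $\xi\in R$. With $\xi_1=\xi$ and $\xi_2=1-\xi$, consider

$$\begin{aligned}\min\quad&\sum_{l=1}^2\Big[\tfrac13w_l^3+\tfrac12y_l^2+\xi_ly_l+(3\xi_l-\xi_l^2)w_l\Big]\\\text{s.t.}\quad&-w_1^{17}\le0,\quad-w_2^{17}\le0,\quad-\xi\le0,\quad\xi-1\le0.\end{aligned} \tag{16}$$

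The feasible set is a polyhedron, on which the objective has compact sublevel sets. The exponent 17 is chosen to keep the estimates short.

**Theorem 7.** *Fix $\mu,\gamma,M$ and $0<a\le b$. There is a nonempty open set of strictly feasible starting points for (16) with the following property. For every choice $H_l^k=h_l^kI$ with $h_l^k\in[a,b]$, the iterates of Algorithm 1 are bounded and*

$$\Omega=\{w_1=w_2=y_1=y_2=0,\ 0\le\xi\le1\}.$$

*On $\Omega$ we have $\partial f/\partial y_1+\partial f/\partial y_2=1$. Since $y_1,y_2$ are unconstrained, every cluster point has a feasible descent direction, and none is CAKKT.*

The mechanism is as follows. Near $\xi=0$, block 1 makes progress while block 2 is almost frozen. That progress eventually sends $\xi$ to 1, where the roles are exchanged.

*Proof.* Call a point a *state of size $\sigma$* if

$$w_2=\sigma,\quad2\sigma\le w_1\le4\sigma,\quad|y_1|\le\sigma^{5/3},\quad|y_2|\le\sigma^2,\quad0<\xi\le\sigma^4. \tag{17}$$

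Problem (16) is symmetric under exchanging blocks 1 and 2 and replacing $\xi$ by $1-\xi$. We prove the following claim.

*For all sufficiently small $\sigma$, a state of size $\sigma$ leads in finitely many steps to the mirror image of a state of size $\sigma/3+o(\sigma)$. Meanwhile, $w_l$ and $y_l$ remain $O(\sigma)$.*

In this proof, asymptotic notation refers to $\sigma\to0$, with constants depending only on $a,b,\gamma$. All points considered lie in a fixed bounded set. So $\lambda_k\ge\bar\lambda>0$, as in Lemma 2, and nothing else about the line search is needed. We write $\Delta$ for the change in one iteration.

*The step of processor 3.* Put $G=3w_1-w_2+y_1-y_2$, so that

$$g_3=G-2\xi(w_1+w_2). \tag{18}$$

For $|g_3|<1$, solving the scalar problem (3) gives

$$d_3=\begin{cases}-\min\{g_3/h_3,\ \xi/(1+g_3)\},&g_3\ge0,\\[2pt]\min\{|g_3|/h_3,\ (1-\xi)/(1+|g_3|)\},&g_3<0.\end{cases} \tag{19}$$

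*The steps of processors 1 and 2.* Suppose $w_l\asymp\sigma$. The constraint row of (3) and relation (6) give $a\|d_l\|^2\le w_l^{17}+17w_l^{16}\|d_l\|$. Hence

$$\|d_l\|=O(\sigma^{17/2}). \tag{20}$$

Thus trial steps stay in $w_l>0$, where the constraint is concave, and Remark 1 applies. Relation (4) reads

$$h_ld_l=-v_lg_l+17(1-v_l)w_l^{16}(1,0),\qquad g_l=(w_l^2+3\xi_l-\xi_l^2,\ y_l+\xi_l). \tag{21}$$

Suppose in addition that $\xi\le\sigma^3$, $|y_1|\le2\sigma^{5/3}$, and $|y_2|\le\sigma$.

For block 2 we have $\|g_2\|\asymp1$. If $v_2>0$, then

$$-g_2^Td_2=-z_2\le w_2^{17}+17w_2^{16}\|d_2\|=O(\sigma^{17}).$$

Multiplying (21) by $g_2$ then gives $v_2=O(\sigma^{16})$. So, whether or not $v_2$ vanishes,

$$\|d_2\|=O(\sigma^{16}). \tag{22}$$

For block 1 we have $\sigma^2\lesssim\|g_1\|\lesssim\sigma^{5/3}$, and (20) and (21) give $v_1=o(1)$. The first component of $g_1$ is positive, so (21) and (6) give

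$$v_1\|g_1\|^2\ge-h_1g_1^Td_1\ge a(1-v_1)w_1^{17}.$$

Put $\beta=\lambda v_1/h_1$. Then

$$\beta=o(1),\qquad\beta\|g_1\|^2\gtrsim\sigma^{17}. \tag{23}$$

In particular, $\beta\sigma^2\gtrsim\sigma^{47/3}$, which dominates $\sigma^{16}$. So (21) gives

$$-\Delta w_1\asymp\beta\sigma^2,\qquad\Delta y_1=-\beta(y_1+\xi). \tag{24}$$

*Phase I: block 1 advances.* Count iterations from the state (17). Let $k_1\le\infty$ be the first index at which one of the following fails:

$$\text{(C1)}\ \ g_3>-\sigma^4,\qquad\text{(C2)}\ \ \xi\le\sigma^3,\qquad\text{(C3)}\ \ \|x_2-x_2^0\|\le\sigma^{3/2}.$$

All three hold initially. Put $B_k=\sum_{j<k}\beta_j$. For all finite $k\le k_1$, we have

$$\sigma/3-o(\sigma)\le w_1^k\le4\sigma,\qquad|y_1^k|\le\sigma^3+\sigma^{5/3}e^{-B_k}. \tag{25}$$

This follows by induction. The two upper bounds propagate by (24). For $k<k_1$, the lower bound follows from (C1), (C3), (18), and the bound on $y_1^k$. By (20), it extends to $k_1$. Thus (22)–(24) apply at every $k<k_1$.

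By (24) and (25), $B_k=O(1/\sigma)$. For finite $K\le k_1$, (23) and (25) now give

$$K\sigma^{17}\lesssim\sum_{k<K}\beta_k\|g_1^k\|^2\lesssim\sigma^4B_K+\sigma^{10/3}\sum_{k<K}\beta_ke^{-2B_k}=O(\sigma^3).$$

The last sum is bounded by $e^2\int_0^\infty e^{-2B}\,dB$, since $\beta_k\le1$. Hence $k_1=O(\sigma^{-14})$, and (22) gives

$$\|x_2^{k_1}-x_2^0\|=O(\sigma^2). \tag{26}$$

So (C3) still holds at $k_1$.

We next show that (C1) fails at $k_1$. There is a first index $k_0\le k_1$ with $g_3<0$. Otherwise $\xi$ would be nonincreasing by (19), and all three conditions would hold at $k_1$.

At $k_0$ we have $\xi\le\sigma^4$. So (18) gives $G\le11\sigma^5$, and $w_1\le\sigma/3+o(\sigma)$. Thus $w_1$ has fallen by more than $\sigma$, and (24) gives $B_{k_0}\gtrsim1/\sigma$. By (25),

$$|y_1^k|\le2\sigma^3\qquad(k_0\le k\le k_1). \tag{27}$$

For $k_0\le k<k_1$ it follows that $\|g_1\|=O(\sigma^2)$, and so $\beta\gtrsim\sigma^{13}$. Therefore

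$$\Delta G=3\Delta w_1+O(\beta\sigma^3)+O(\sigma^{16})<0.$$

Hence $G\le11\sigma^5$ at $k_1$ too. If (C1) held there, (18) would give $2\xi w_2\le\sigma^4+11\sigma^5$, which implies (C2). That contradicts the definition of $k_1$. We conclude that, at $k_1$,

$$g_3\le-\sigma^4,\qquad w_1=\sigma/3+o(\sigma). \tag{28}$$

*Phase II: $\xi$ crosses the interval.* Consider the next $N=\lceil\sigma^{-17/4}\rceil$ iterations. By (20) and induction, blocks 1 and 2 move by at most $O(\sigma^{17/4})=o(\sigma^4)$ in total.

The expression (18) is decreasing in $\xi$. By (19), (28), and induction, $\xi$ therefore increases and $g_3\le-\sigma^4/2$ throughout the phase. Each step has $\Delta\xi\gtrsim\sigma^4(1-\xi)$. At the end of the phase,

$$0<1-\xi\le\exp(-\sigma^{-1/4}/C).$$

Let $\sigma'$ be the final value of $w_1$. By (26)–(28), the final point satisfies

$$\sigma'=\sigma/3+o(\sigma),\qquad w_2=\sigma+O(\sigma^2),\qquad|y_2|=O(\sigma^2),\qquad|y_1|=O(\sigma^3).$$

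For small $\sigma$, this is the mirror image of a state of size $\sigma'$. The claim is proved.

Repeating the claim gives $w_l,y_l\to0$. Meanwhile, $\xi$ passes infinitely often between shrinking neighborhoods of 0 and 1, with steps that tend to zero by (19). This identifies $\Omega$. Finally, the union of the states (17) over all small $\sigma$ has nonempty interior. □

The failure in Theorem 7 is caused by the distribution of the variables. Assumption (A1) holds for every partition of (16), because $f(x^k)\le f(x^0)$. By Theorem 5, merging any two of the three processors produces a CAKKT cluster point. By Theorem 6, Algorithm 2 on three processors has only CAKKT cluster points. There is no conflict with [4], whose linear independence assumption fails on $\Omega$.

### 4.2. Sharpness for Every Number of Processors

The next example uses the freedom that (A4) allows in choosing the matrices.

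**Theorem 8.** *For every $p\ge2$, there are a polynomial problem (1) and a run of Algorithm 1, with suitably chosen matrices and satisfying (A1)–(A4), such that no cluster point is stationary for more than two blocks and some cluster point is not CAKKT.*

*Proof.* Let processor $l<p$ hold $(w_l,\zeta_l,y_l)\in R^3$, and let processor $p$ hold $\xi\in R$. Consider

$$\min\ \sum_{l<p}\big[\tfrac12\zeta_l^2+(\xi-l)y_l\big]\quad\text{s.t.}\quad-w_l^5\le0\ \ (l<p),\qquad-1-\xi\le0. \tag{29}$$

We prescribe a sequence and then find matrices that generate it. The sequence starts at a large index $k_0$, and asymptotic notation now refers to $k\to\infty$.

*The sequence.* Choose a smooth 1-periodic function $X$ with range $[0,p-1]$ that takes each value $l=1,\dots,p-1$ on a nondegenerate interval. Choose smooth 1-periodic functions $W_l$ with $W_l'=1$ wherever $X\ne l$. This is possible because $W_l$ may decrease where $X=l$. Put

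$$\xi^k=X(\log k),\qquad y_l^k=\frac{\xi^k-\xi^{k+1}}{p-1},\qquad w_l^k=k^{-1/3}e^{W_l(\log k)}.$$

Fix $l<p$ and drop this index. Then

$$\Delta\xi=O(k^{-1}),\qquad\Delta y=O(k^{-2}),\qquad\Delta w=\frac wk\Big(W'(\log k)-\frac13+O(k^{-1})\Big).$$

Consequently,

$$e_k:=w^5+5w^4\Delta w+(\xi-l)\Delta y\asymp k^{-5/3}.$$

We need a sequence $\zeta^k\asymp k^{-1/3}$ with

$$\zeta^k(\zeta^k-\zeta^{k+1})=e_k. \tag{30}$$

Solve (30) backward from $\zeta^K=0$, taking the positive root each time. The resulting values increase with $K$ and satisfy

$$e_k\le(\zeta^k)^2-(\zeta^{k+1})^2\le2e_k.$$

As $K\to\infty$, they converge to a solution of (30) with $(\zeta^k)^2\asymp\sum_{j\ge k}e_j\asymp k^{-2/3}$, as required.

*The matrices.* Let $d=(\Delta w,\Delta\zeta,\Delta y)$, so that $\|d\|\asymp k^{-4/3}$. Here $g=(0,\zeta,\xi-l)$ and $\nabla c=(-5w^4,0,0)$. Equation (30) says that $g^Td=c+\nabla c^Td$. Thus both rows of (3) are active when $z=g^Td$.

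Take $v=0$ if $\xi^k\ne l$, and $v=\nu/k$ otherwise, where $\nu$ is a large constant. In both cases,

$$\chi:=-vg-(1-v)\nabla c=\big(5(1-v)w^4,\ -v\zeta,\ 0\big).$$

Hence $\|\chi\|\asymp k^{-4/3}$, and

$$\chi^Td=5(1-v)w^4\Delta w+ve_k\gtrsim k^{-8/3}.$$

If $\xi^k\ne l$, this lower bound holds because $W'(\log k)=1$. If $\xi^k=l$, it holds once $\nu$ is large enough.

Now take the BFGS update of the identity,

$$H=I-\frac{dd^T}{\|d\|^2}+\frac{\chi\chi^T}{\chi^Td}.$$

It is positive definite and has bounded trace. Its determinant $\chi^Td/\|d\|^2$ is bounded away from zero. So (A4) holds. Since $Hd=\chi$, relation (4) holds with $u=1-v$, and $d$ solves $QP_l$.

For processor $p$, take $H_p=1$. Its gradient is $\sum_{l<p}y_l^k=-\Delta\xi$, and its constraint row is inactive for large $k$. So its direction is $\Delta\xi$.

*The line search.* Test (8) holds by Remark 1, since the constraints are concave along the steps. For each $l<p$ we have $-g_l^Td_l\asymp k^{-5/3}$. The term $g_pd_p$, the second-order terms of $f$, and $\sum_lq_l$ are all $O(k^{-2})$. So the unit step satisfies (7) if $k_0$ is large, and Algorithm 1 generates the prescribed sequence.

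The cluster points have $w_l=\zeta_l=y_l=0$, and $\xi$ takes every value in $[0,p-1]$. Since $y_l$ is unconstrained, $E_l\ge|\xi-l|$ for $l<p$. A cluster point is therefore stationary for at most one of the blocks $l<p$. The one with $\xi=0$ is stationary for none of them. □

## 5. Conclusion

For strictly feasible runs satisfying (A1)–(A4), with the margin test (8), the SQP-type PVD method has a cluster point that is stationary for $\min\{p,2\}$ blocks simultaneously. No larger number can be guaranteed. With three processors, the method can miss stationarity altogether, even with identity matrices and from an open set of starting points. The weights (9) make every cluster point a CAKKT point, at the cost of one scalar per processor in each synchronization.

These results do not cover infeasible starts or the restoration phase of [4]. We also do not know whether Theorems 5 and 6 remain true for smooth constraints that do not satisfy (A3).
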